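# Exact Cyclic Forgetting at Every Task Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

When jointly realizable linear-regression tasks are fitted exactly in a repeating order, the error left at the end of a cycle depends on how many equations each task contains. We determine its worst case, including the leading constant, for every task rank. For $T$ tasks of rank at most $r$ and minimum nullity $q$, the worst-case average squared residual after $m$ cycles is

$$(1+o(1))\,\frac{2T}{\pi^2m}\,\max_\sigma\sum_{j\le q/2}\exp\Big(-\frac{4\pi^2 j\lceil\sigma(j)/r\rceil}{T}\Big),$$

where $\sigma$ ranges over permutations. The formula holds uniformly in $r$ whenever $T,q\to\infty$ and the displayed quantity tends to zero. For one-row tasks, which give the cyclic Kaczmarz method, the worst case over all dimensions is asymptotic to $(c_\star/\pi^3)\,T^{3/2}/m$. Here $c_\star\approx1.093$ is the value of an optimal transport problem that we solve explicitly. The upper bound combines a trace inequality for matrix powers with a majorization bound on the norm that projections lose when they rotate many directions. A real closed path of subspaces attains it.

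**Keywords:** Continual learning, cyclic projections, Kaczmarz method, worst-case forgetting, sharp asymptotic constants

## 1 Introduction

An exact minimum-change fit of a linear task is an orthogonal projection, and the rank of the task is the codimension of that projection. Cycling through $T$ tasks therefore iterates a product of $T$ projections. With one data row per task, this is the classical Kaczmarz method. Forgetting is the average residual of all tasks at the end of a cycle.

Evron et al. (2022) placed the worst case after $m\ge T$ cycles between $\Omega(T/m)$ and $O(Tq/m)$, where $q$ is the minimum nullity. Swartworth et al. (2023) proved the dimension-free bound $O(T^2/m)$. Zhu (2026) showed that the order is $\min\{1,T\min(T,q)/m\}$ when ranks are unrestricted. That paper also found the constant $1/(2\pi^4)$ in front of $T^2/m$ when rank and nullity are both free and $m\to\infty$ is taken first. It leaves open the one-row problem, which it attributes to Kong (2026, Chapter 4, Problem 2). For one row, these results leave a gap between $T/m$ and $T^2/m$.

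Our first theorem replaces the order estimate by an asymptotic equality and includes the rank as a parameter. The four parameters may grow together. Our second theorem evaluates the formula for ranks $r=o(T)$, which gives both the exponent and the constant in the one-row problem.

The formula has a simple interpretation. To delay an error for $m$ cycles, the cycle product rotates many planes, the $j$-th by about $2\pi j/m$. Projections rotate a plane by moving the task subspaces around a small loop. A loop traversed $k$ times per cycle loses $k$ times as much squared norm per unit of angle, and rank $r$ allows only $r$ planes to use each $k$. If plane $j$ uses the value $k$, the fraction $\exp(-4\pi^2jk/T)$ of its energy survives. The worst family makes the best assignment of loops to planes. Most of the proof shows that no other family, however nonnormal its product, does better.

**Related work.** The closest work is Zhu (2026). We take from it the use of closed paths, the Dirichlet comparison of residual and energy loss, and the rank-one absorber with its transmission identity. Its upper constant comes from a single sector containing the numerical range, which does not detect the rank. Lemma 5 and Theorem 6 replace that argument.

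Yu and Diakonikolas (2026) bound the cyclic Kaczmarz residual of a given matrix through its rank and row correlations. In the worst case, their sublinear last-iterate bound gives $O(T^2/m)$ in our normalization. Dereziński and Dong (2026) obtain the optimal last-iterate rate for randomly selected rows.

The proof of Theorem 6 uses complex interpolation (Stein 1956) with several boundary arcs, in the spirit of Coifman et al. (1982). Sutter et al. (2017) apply interpolation to other trace inequalities. The proof of Lemma 5 counts eigenvalues by unitary phases, as in oscillation theory (Atkinson 1964). Its last step is a form of the scheduling fact that preemption does not reduce total completion time (McNaughton 1959).

## 2 Model and main result

The tasks are consistent systems $X_iw=X_iw_\star$, $1\le i\le T$, with real matrices satisfying $\|X_i\|\le1$ and $\operatorname{rank}X_i\le r$. Let $P_i$ be the orthogonal projection onto $\ker X_i$, and put

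$$Q_i=I-P_i,\qquad A=P_T\cdots P_1,\qquad x=w_0-w_\star,\qquad \|x\|\le1 .$$

The error after $m$ cycles is $A^mx$. We have $\|X_iy\|\le\|Q_iy\|$, with equality for orthonormal rows. It therefore suffices to study

$$F_m(x)=\frac1T\sum_{i=1}^T\|Q_iA^mx\|^2,\qquad \Delta_m(x)=\|A^mx\|^2-\|A^{m+1}x\|^2 .$$

Let $\mathcal F(T,m,q,r)$ be the supremum of $F_m(x)$ over finite-dimensional real families with $\operatorname{rank}Q_i\le r$ and $\min_i\operatorname{rank}P_i=q$. Let $\mathcal N(T,m,q,r)$ be the same supremum of $\max_i\|Q_iA^mx\|^2$. Both are nondecreasing in $r$. They are also nondecreasing in $q$, since one can adjoin a common fixed space. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms.

Define

$$\nu=\sqrt{T\min(r,T)},\qquad n=\min(q,\nu),\qquad \rho(j,c)=\exp\Big(-\frac{4\pi^2j\lceil c/r\rceil}{T}\Big),$$

and, with the maximum taken over permutations of $\{1,\dots,\lfloor q/2\rfloor\}$,

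$$S=S(T,q,r)=\max_\sigma\sum_{j=1}^{\lfloor q/2\rfloor}\rho(j,\sigma(j)).$$

**Theorem 1** (Exact cyclic forgetting). *Along every sequence of parameters with $T\to\infty$, $q\to\infty$ and $m/(Tn)\to\infty$, and with $r\ge1$ arbitrary,*

$$\mathcal F(T,m,q,r)\sim\frac{2TS}{\pi^2m},\qquad \mathcal N(T,m,q,r)\sim\frac{TS}{2m}. \tag{1}$$

*Both values are attained asymptotically in ambient dimension $q+r$, with every task of rank $r$.*

If $r\ge q$ and $q/T\to\infty$, then $S\sim T/(4\pi^2)$. Thus (1) contains the constants $1/(2\pi^4)$ and $1/(8\pi^2)$ of Zhu (2026).

A *matching* is a set of pairs $(j,c)$ of positive integers in which neither coordinate repeats. Since $\rho$ is nonincreasing in both variables, $S$ is the largest total weight of a matching with at most $q/2$ pairs. Considering $r\le T$ and $r>T$ separately gives

$$\frac j\nu\min\Big(1,\frac c\nu\Big)\le\frac{j\lceil c/r\rceil}{T}\le\frac j\nu\Big(1+\frac c\nu\Big). \tag{2}$$

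A matching has at most $\nu$ pairs with $c\le\nu$. Summing a geometric series over the other pairs shows that

$$\sum\sqrt{\rho(j,c)}\le2\nu\quad\text{for every matching.} \tag{3}$$

By (2) and (3), $S$ is within absolute factors of $n$ when $n\ge2$. The condition on $m$ in Theorem 1 therefore says exactly that the right sides of (1) tend to zero. Also, (2) gives $2S\sim q$ when $q\to\infty$ and $q/\nu\to0$.

## 3 The exact constant for low-rank tasks

For $x>1$, let $y_-(x)$ be the unique root $y\in(0,1/x)$ of $ye^{-xy}=xe^{-x^2}$. Choose $a\in(1.5,1.6)$ and $b=y_-(a)$ so that

$$\frac{a+b}2\int_b^ae^{-t(a+b-t)}\,dt=e^{-ab}-e^{-a^2}. \tag{4}$$

Such a pair exists by continuity, because the left side minus the right side is $-0.0067$ at $a=1.5$ and $0.0060$ at $a=1.6$, to four decimals. Numerically, $a\approx1.560$ and $b\approx0.182$.

Let $\tau$ be the decreasing involution of $(0,\infty)$ that equals $a+b-x$ on $[b,a]$ and $y_-(x)$ on $[a,\infty)$. Set

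$$c_\star=2\int_0^\infty x\tau(x)e^{-x\tau(x)}\,dx\approx1.093 .$$

**Theorem 2** (The Kaczmarz constant). *If $r/T\to0$, $q/\sqrt{rT}\to\infty$ and $m/(\sqrt r\,T^{3/2})\to\infty$, then*

$$\mathcal F(T,m,q,r)\sim\frac{c_\star}{\pi^3}\,\frac{\sqrt r\,T^{3/2}}m,\qquad \mathcal N(T,m,q,r)\sim\frac{c_\star}{4\pi}\,\frac{\sqrt r\,T^{3/2}}m .$$

*In particular, as $T\to\infty$ and $m/T^{3/2}\to\infty$, the worst mean squared residual of $m$ Kaczmarz sweeps through $T$ unit rows, over all dimensions and unit initial errors, is asymptotic to $(c_\star/\pi^3)T^{3/2}/m$.*

The two coefficients are about $0.0352$ and $0.0870$. The identity permutation would give only $\sqrt\pi/2\approx0.886$ in place of $c_\star$. The following lemma is proved in Appendix C.

**Lemma 3** (The transport problem). *There is a decreasing function $\varphi\ge0$ on $(0,\infty)$ with $\varphi(x)+\varphi(y)\ge e^{-xy}$ and $2\int\varphi=c_\star$. There is also a measure $\mu$ on $(0,\infty)^2$, with Lebesgue measure as both marginals, such that $\int e^{-xy}d\mu=c_\star$.*

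*Proof of Theorem 2.* Put $h=2\pi/\sqrt{rT}$. By Theorem 1 it suffices to prove $hS\to c_\star$. Since $\rho(j,c)\le e^{-(hj)(hc)}$, we have $hS\le2h\sum_{j\ge1}\varphi(hj)\le c_\star$.

For the converse, fix $X$ and cover $(0,X]^2$ by grid squares of side $h$. Their $\mu$-masses, divided by $h$, form a doubly substochastic matrix. By Birkhoff's theorem, this matrix is a convex combination of matchings with at most $\lceil X/h\rceil\le q/2$ pairs. On square $(j,c)$ we have $\rho(j,c)=e^{-xy}+o(1)$ uniformly, because $hr\to0$. Hence $\liminf hS\ge\int_{(0,X]^2}e^{-xy}d\mu$. Let $X\to\infty$. The last assertion follows from monotonicity in $q$. □

## 4 Upper bounds and the cost of rotation

We complexify when needed. Write $d_i(x)=Q_iP_{i-1}\cdots P_1x$ for the steps of one cycle, and put $D=I-A^*A$. Since $x-\sum_{j\le i}d_j$ is orthogonal to $d_i$,

$$(I-A)x=\sum_id_i,\qquad x^*Dx=\sum_i\|d_i\|^2,\qquad x^*(I-A)x=\sum_{j\le i}d_j^*d_i. \tag{5}$$

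### 4.1 From residual to energy loss

The first lemma adapts the Dirichlet and averaging arguments of Zhu (2026, Lemmas 6 and 7). Let $\kappa_T=[4T\sin^2(\pi/(2T))]^{-1}\sim T/\pi^2$.

**Lemma 4** (Endpoint observation). *For $m\ge1$,*

$$\sqrt{F_m(x)}\le\sqrt{\kappa_T\Delta_m(x)}+\frac Tm,\qquad \max_i\|Q_iA^mx\|\le\sqrt{\tfrac T4\Delta_m(x)}+\frac Tm .$$

*Proof.* Let $y=A^mx$ and $U_i=\sum_{j\le i}d_j(y)$, so that $\|Q_iy\|\le\|U_i\|$. The path $V_i=U_i-(i/T)U_T$ vanishes at both ends, and its squared increments sum to at most $\Delta_m(x)$. The discrete Dirichlet inequality gives $T^{-1}\sum\|V_i\|^2\le\kappa_T\Delta_m(x)$. Cauchy–Schwarz on each side of $i$ gives $\|V_i\|^2\le T\Delta_m(x)/4$.

It remains to bound $U_T=(I-A)A^mx$. For any $u$ and $z$, the vector $P_i\cdots P_Tu$ is orthogonal to $d_i(z)$. Its squared distance from $A^*u$ is at most $T(\|u\|^2-\|A^*u\|^2)$. Hence

$$|u^*A(I-A)z|\le T\,(\|u\|^2-\|A^*u\|^2)^{1/2}(\|z\|^2-\|Az\|^2)^{1/2}.$$

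Apply this to the pairs $(A^{*(m-1-l)}u,\,A^lx)$ for $0\le l<m$, and sum. Cauchy–Schwarz and telescoping give $m\|(I-A)A^m\|\le T$. □

### 4.2 Rotating many directions

For $0<\beta<\pi$, define

$$\Omega_\beta=\mathrm i(A^*-A)-\cot\beta\,(I-A)^*(I-A).$$

On a unit vector that $A$ approximately multiplies by $e^{\mathrm i\theta}$, with $\theta$ small, this form is approximately $2\theta$.

**Lemma 5** (Cost of rotation). *Suppose $\operatorname{rank}Q_i\le r$ for all $i$, and let $W$ be a matrix with $N$ columns.*

*(i) If $W^*\Omega_\beta W\succeq I$, then*

$$\operatorname{tr}W^*DW\ge\frac{\pi-\beta}T\sum_{c=1}^N\lceil c/r\rceil .$$

*(ii) If $\beta=3\pi/4$ and $\lambda\ge2\nu$, then*

$$\operatorname{tr}W^*\Omega_\beta W\le\lambda\operatorname{tr}W^*DW+\frac{2\nu^2}\lambda\|W^*\Omega_\beta W\|.$$

*Proof.* Let $Zx=(d_i(x))_i\in\bigoplus_i\operatorname{ran}Q_i$. By (5), $D=Z^*Z$ and $\Omega_\beta=Z^*KZ$, where $K$ is the Hermitian operator

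$$(Kd)_i=Q_i\Big(\mathrm i\sum_{j>i}d_j-\mathrm i\sum_{j<i}d_j-\cot\beta\sum_jd_j\Big).$$

Write its positive eigenvalues, with multiplicity, as $\cot t_j$, where $0<t_1\le t_2\le\dots<\pi/2$.

Suppose $Kd=(\cot t)d$. For $0\le i\le T$, set

$$u_i=\mathrm i\sum_{j>i}d_j-\mathrm i\sum_{j\le i}d_j-\cot\beta\sum_jd_j .$$

Then $u_i=u_{i-1}-2\mathrm id_i$ and $Q_iu_{i-1}=(\cot t+\mathrm i)d_i$. It follows that $u_i=e^{-2\mathrm itQ_i}u_{i-1}$ and that $u_0$ determines $d$. Directly from the definition, $u_T=e^{2\mathrm i\beta}u_0$. Thus the unitary matrix

$$U(t)=e^{-2\mathrm itQ_T}\cdots e^{-2\mathrm itQ_1}$$

has the eigenvalue $e^{2\mathrm i\beta}$ with at least the multiplicity of $\cot t$ in $K$.

An analytic family of unitary matrices in one real parameter has analytic eigenvalues and eigenprojections (Kato 1976, Chapter II, Theorem 1.10). Write the eigenvalues of $U(t)$ as $e^{-2\mathrm i\phi_l(t)}$ with $\phi_l(0)=0$. The derivatives $\phi_l'$ are diagonal entries of $\frac{\mathrm i}2U'U^*$ in an orthonormal eigenbasis. That matrix is a sum of unitary conjugates of the $Q_i$, so

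$$0\le\phi_l'\le T,\qquad \sum_l\phi_l'\le rT .$$

By analyticity, each $\phi_l$ is either zero or strictly increasing. We can therefore assign distinct pairs $(l,k)$, with $k\ge1$, to the indices $j$ so that $\phi_l(t_j)=k\pi-\beta$.

Associate with $j$ the interval on which its phase rises from $(k-1)\pi$ to $k\pi-\beta$. This interval ends at $t_j$, and intervals belonging to the same phase are disjoint. Integrating the phase speeds over the first $J$ intervals gives

$$J(\pi-\beta)\le T\int_0^\infty\min\big(r,\#\{j\le J:t_j\ge t\}\big)\,dt=T\sum_{\max(0,J-r)<j\le J}t_j. \tag{6}$$

For (i), write $ZW=V(W^*DW)^{1/2}$ with $V$ an isometry. The hypothesis gives $V^*KV\succeq(W^*DW)^{-1}$. By interlacing, $K$ has at least $N$ positive eigenvalues and

$$\operatorname{tr}W^*DW\ge\sum_{j\le N}\tan t_j\ge\sum_{j\le N}t_j.$$

Now sum (6) over $J=N,N-r,N-2r,\dots$, and use $\sum_{k\ge0}(N-kr)_+=\sum_{c\le N}\lceil c/r\rceil$.

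For (ii), suppose $\cot t_J>\lambda$. Then (6) gives $J\lambda<(4/\pi)T\min(r,J)$. This is impossible if $r>T$, and it gives $J\le2\nu^2/\lambda$ if $r\le T$. So $W^*(\Omega_\beta-\lambda D)W$ has at most $2\nu^2/\lambda$ positive eigenvalues. Each is at most $\|W^*\Omega_\beta W\|$. □

### 4.3 A trace inequality for delayed output

The next result says that carrying a vector from outside the range of a matrix through $M$ steps requires about $M$ large singular values. No normality is assumed.

**Theorem 6** (Delay inequality). *Let $G$ be a complex square matrix and $E$ an orthogonal projection with $EG=0$. For every integer $M\ge1$,*

$$M\,\|G^ME\|_2^2\le\operatorname{tr}(G^*G)^M .$$

Equality holds for the shift on $\mathbb C^{M+1}$, with $E$ the projection onto its first coordinate.

*Proof.* Assume $M\ge2$, since $M=1$ is immediate. Write $G=U|G|$ with $\operatorname{ran}U=\operatorname{ran}G$, so that $E\preceq I-UU^*$. Complex powers of $|G|$ are taken to be zero on its kernel.

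Let $\omega=e^{2\pi\mathrm i/M}$, and let $\mathcal A$ be the open arc from $1$ to $\omega$. Let $z$ be the analytic function on the unit disc with $z(0)=1$ whose real part is $M$ times the harmonic measure of $\mathcal A$. Put

$$V_d(\zeta)=U|G|^{z(\omega^d\zeta)},\qquad \Phi(\zeta)=V_{1-M}(\zeta)\cdots V_{-1}(\zeta)V_0(\zeta)E .$$

The function $\Phi$ is bounded and analytic, and $\Phi(0)=G^ME$. It extends continuously to the circle away from the powers of $\omega$.

Fix $\zeta\in\mathcal A$ and abbreviate $V_d=V_d(\zeta)$. For $0<|d|<M$ the exponent is purely imaginary, so $V_dV_d^*=UU^*$. For $d=0$ its real part is $M$. Let $R_j=V_1\cdots V_j$ and $R_0=I$. For $0\le j<M$,

$$\Phi(\omega^j\zeta)=V_{j+1-M}\cdots V_{-1}V_0R_jE,\qquad\text{so}\qquad \|\Phi(\omega^j\zeta)\|_2\le\||G|^MR_jE\|_2 .$$

For $j<M-1$ we have $R_jER_j^*\preceq R_jR_j^*-R_{j+1}R_{j+1}^*$. Bounding the last term by $R_{M-1}R_{M-1}^*$ gives $\sum_{j<M}R_jER_j^*\preceq I$. Therefore

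$$\sum_{j<M}\|\Phi(\omega^j\zeta)\|_2^2\le\operatorname{tr}|G|^{2M}.$$

Average over $\zeta\in\mathcal A$, and use that $\|\Phi(0)\|_2^2$ is at most the mean of $\|\Phi\|_2^2$ over the circle. □

Appendix A applies Theorem 6 in narrow frequency bands, and then applies Lemma 5 to all the directions obtained. The result is the following bound.

**Proposition 7** (Late energy loss). *If $T\to\infty$ and $m/\nu\to\infty$, then uniformly over admissible families,*

$$m\Delta_m(x)\le\min\{q,\ 2S+o(\nu)\}.$$

*Proof of the upper bounds in Theorem 1.* By passing to subsequences, assume that $q/\nu$ either tends to zero or is bounded below. In the first case $q\sim2S$, and in the second $\nu=O(S)$. In both, Proposition 7 gives $m\Delta_m(x)\le(2+o(1))S$. Apply Lemma 4, noting that $T/m=o(\sqrt{TS/m})$. □

## 5 A delayed return with assigned losses

In this section and the next, the parameters follow a sequence as in Theorem 1. We fix a large integer $R$, which tends to infinity only at the end, and an integer $k_0$ depending on $R$. Constants in $O(\cdot)$ are absolute, and those in $O_R(\cdot)$ may depend on $R$. Estimates hold sufficiently far along the sequence.

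### 5.1 A regular matching

Put

$$N_0=\min(\lfloor q/2\rfloor,\lfloor R\nu\rfloor),\qquad s=\lfloor N_0/(R^2+1)\rfloor,\qquad N=R^2s .$$

Then $s\le n/R$, $N\le Rn$ and $n=O_R(s)$. Divide the positive integers into consecutive blocks of length $s$. We claim that there is an injection $c:\{1,\dots,N\}\to\{s+1,\dots,N+s\}$, a translation on each block, such that

$$\sum_{j\le N}\rho(j,c(j))\ge S-O(n/\sqrt R). \tag{7}$$

Start with an optimal permutation. If $N_0<\lfloor q/2\rfloor$, then $n=\nu$, and we discard the pairs with $j>R\nu$. At most $\nu/\sqrt R$ of them have $c\le\nu/\sqrt R$. By (2), the others weigh at most $\sum_{j>R\nu}e^{-4\pi^2j/(\nu\sqrt R)}=O(\nu/\sqrt R)$. Discard at most $s+R^2$ further pairs, and renumber in increasing order to obtain a permutation of $\{1,\dots,N\}$.

A pair in blocks $(i,i')$ with $i,i'\ge2$ weighs at most $\rho((i-1)s,(i'-1)s)$. By Birkhoff's theorem, the total weight is thus at most $2s+s\sum_i\rho(is,\sigma(i)s)$ for some permutation $\sigma$ of the $R^2$ blocks. Translating block $i$ onto block $\sigma(i)$ achieves at least the second term. Finally, redirect the block sent to block $1$ to block $R^2+1$, at a cost of at most $s$. This proves (7).

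### 5.2 The absorber

We need an absorber that transmits almost everything in a given band while using few frequencies outside it. Appendix B proves the following.

**Lemma 8** (A matched absorber). *There is an even, compactly supported step function $g\ge0$, equal to $4$ on $[-1,1]$, for which $\{g>0\}\cap(1,\infty)$ has measure at most $1/(2R^2)$ and the following holds. In $L^2(d\omega/2\pi)$, put $u=\sqrt g$ and solve*

$$\dot f_t=\mathrm i\omega f_t-\tfrac12u\langle u,f_t\rangle,\qquad f_0=u. \tag{8}$$

*Then $\lim_{t\to\infty}\|f_t-e^{\mathrm i\omega t}\phi\|\le1/R$ for some step function $\phi$ that equals $1$ on $[-1,1]$ and vanishes wherever $g$ does.*

The set $\{j\ge1:g(j/N)>0\}$ consists of $1,\dots,N$ and at most $s$ further indices, all of size $O_R(n)$. Extend $c$ increasingly to those further indices, with values in $(N+s,N+2s]$. Write

$$c(j)=(k_j-1)r+l_j,\qquad 1\le l_j\le r,$$

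so that $k_j=\lceil c(j)/r\rceil$. Delete the at most $k_0$ indices with $l_j=1$ and $k_j\le k_0$, and call the remaining set $\mathcal J$. Then $2|\mathcal J|\le q$. Since $n\le T$ and $n^2\le rT$, we also have $k_j=O_R(T/n)=o(T)$.

Let $m'=\lceil(1+1/R)m\rceil$ and $\varepsilon=2\pi N/m'$. The hypotheses give $T\varepsilon\to0$ and $m\varepsilon\to\infty$. For $j\in\pm\mathcal J$, define

$$\theta_j=\frac{2\pi j}{m'},\qquad \gamma_j=|\theta_j|\tan\frac{\pi k_{|j|}}T,\qquad v_j=\sqrt{\frac{g(j/N)}{m'}},\qquad \Lambda=\operatorname{diag}(e^{\mathrm i\theta_j-\gamma_j}).$$

Then

$$\|v\|^2=O_R(\varepsilon),\qquad m\gamma_j=O_R(1),\qquad e^{-2m\gamma_j}\ge\rho(|j|,c(|j|)). \tag{9}$$

**Lemma 9** (Return at cycle $m$). *If $H$ is a contraction with $\|H-\Lambda+\frac12vv^*\|_1=o(\varepsilon)$, then*

$$m\|H^mv\|^2\ge2S-O(n/\sqrt R).$$

*Proof.* By (9), $\|I-HH^*-vv^*\|=o(\varepsilon)$. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$, so

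$$\tilde v=(I-HH^*)^{1/2}v/\|v\|=v+o(\sqrt\varepsilon).$$

We compare $x_k=H^k\tilde v$ with $y_k=\Lambda^ky_0$, where $(y_0)_j=\phi(j/N)/\sqrt{m'}$. Both orbits satisfy square-sum bounds:

$$\sum_{k\le m}x_kx_k^*\preceq I,\qquad \sum_{k\le m}y_ky_k^*\preceq O_R(1)I. \tag{10}$$

The first telescopes from $\tilde v\tilde v^*\preceq I-HH^*$. For the second, expand $e^{-k\gamma_j}=\sum_l(-k/m)^l(m\gamma_j)^l/l!$ and apply Parseval's identity modulo $m'$ to each term.

Extend the sequence $\sqrt{g(j/N)}\,\phi(j/N)e^{-k\gamma_j}$ by zero off $\pm\mathcal J$. It has variation $O_R(1)$, because $\gamma_j$ is monotone on each of $O_R(1)$ intervals. Summation by parts gives

$$|v^*y_k|\le\frac{O_R(1)}{m'\sin(\pi k/m')}=O_R(1/k),\qquad 1\le k\le m. \tag{11}$$

Fix $t$ and put $k_1=\lceil t/\varepsilon\rceil=o(m)$. Identify a vector $x$ with the step function equal to $\sqrt{m'}\,x_j$ on the interval of length $1/N$ centered at $j/N$. This multiplies norms by $\varepsilon^{-1/2}$. Under this identification $\tilde v\to u$ and $y_0\to\phi$. Moreover, $(H-I)/\varepsilon$ differs from the generator in (8) by $o(1)$ in operator norm on these step functions. Euler's approximation gives $x_{k_1}\to f_t$ and $y_{k_1}\to e^{\mathrm i\omega t}\phi$.

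For later times put $e_k=x_k-y_k$. Since $e_{k+1}=He_k+(H-\Lambda)y_k$ and $\|H\|\le1$,

$$\|e_{k+1}\|^2\le\|e_k\|^2+2\operatorname{Re}\,e_{k+1}^*(H-\Lambda)y_k .$$

Sum over $k_1\le k<m$. By (10), (11) and Cauchy–Schwarz, the part $-\frac12vv^*$ of $H-\Lambda$ contributes $O_R(\varepsilon/\sqrt t)$. Applying (10) to each term of a singular value decomposition, the remainder contributes $O_R(1)$ times its trace norm, which is $o(\varepsilon)$.

Choosing $t$ large in Lemma 8 therefore gives $\|H^mv-y_m\|\le2\sqrt\varepsilon/R$. By (7) and (9), $m\|y_m\|^2\ge2S-O(n/\sqrt R)$. Since $m\varepsilon\le2\pi Rn$ and $S=O(n)$, the lemma follows. □

## 6 An exact cycle of rank-$r$ tasks

Fix a real $1$-periodic trigonometric polynomial $\psi$ with $\psi(0)=0$ and $\int_0^1\psi'^2=1$. For the average and the maximum residual, respectively, require

$$\int_0^1\psi^2\ge\frac{1-1/R}{\pi^2}\qquad\text{or}\qquad\psi(1/2)^2\ge\frac{1-1/R}4. \tag{12}$$

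Such polynomials are obtained by approximating $|\sin\pi t|$ or the tent function in the periodic $H^1$ norm. Let $k_0$ be the degree of $\psi$.

Let $\mathcal H=\bigoplus_{j\in\mathcal J}\mathbb R^2$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. Put $\chi_j=2\pi k_j/T$ and $\alpha_j^2=2\theta_j/(T\sin\chi_j)$. Define $Z_i:\mathcal H\to\mathbb R^r$ by

$$Z_i\xi=\sum_{j\in\mathcal J}\alpha_j\big(\xi_{j,1}\cos(i\chi_j)+\xi_{j,2}\sin(i\chi_j)\big)e_{l_j}.$$

The pairs $(k_j,l_j)$ are distinct and $k_j<T/2$. By Fourier orthogonality, the matrix

$$L=\sum_{i=1}^TZ_i^\top(Z_i-Z_{i-1})$$

is block diagonal. Its $j$-th block is $(\theta_j/\sin\chi_j)(I-\mathrm{Rot}_{\chi_j})$, where $\mathrm{Rot}_\chi$ is the planar rotation by $\chi$. Hence $L^\top=\operatorname{diag}(\gamma_j-\mathrm i\theta_j)$ in an orthonormal basis indexed by $\pm\mathcal J$, in which opposite indices are complex conjugates. In this basis $v$ represents a real vector.

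We have $\alpha_j^2=O_R(\varepsilon/k_j)$. For a fixed value of $l_j$, the $k_j$ are distinct integers between $\lceil s/r\rceil$ and $(R^2+2)\lceil s/r\rceil$, so their reciprocals sum to $O_R(1)$. Together with $k_j=O_R(T/n)$, this gives

$$\|Z_i\|^2=O_R(\varepsilon),\qquad \|Z_i-Z_{i-1}\|_2^2\le\sum_j\alpha_j^2\chi_j^2=O_R(\varepsilon/T). \tag{13}$$

On $\mathcal H\oplus\mathbb R^r$, set

$$\hat v=\frac v{\|v\|},\qquad K=e_1\hat v^\top-\hat ve_1^\top,\qquad \psi_i=\sqrt T\,\|v\|\,\psi(i/T),\qquad C_i=(I-Z_i^\top Z_i)^{1/2}.$$

The tasks are

$$J_i=e^{\psi_iK}\begin{pmatrix}C_i\\Z_i\end{pmatrix},\qquad P_i=J_iJ_i^\top. \tag{14}$$

Each $J_i$ is an isometry, so $\operatorname{rank}Q_i=r$. Since $J_T=J_0$, we have $AJ_0=J_0G_T\cdots G_1$, where $G_i=J_i^\top J_{i-1}$.

**Lemma 10** (The cycle product). *The contraction $H=(G_T\cdots G_1)^\top$ satisfies the hypothesis of Lemma 9.*

*Proof.* Let $\delta_i=\psi_i-\psi_{i-1}$. Then $\delta_i^2=O_R(\varepsilon/T)$ and $\sum\delta_i^2=(1+o(1))\|v\|^2$. The power series of the square root and (13) give

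$$\|C_i-I\|=O_R(\varepsilon),\qquad\|C_i-I\|_2=O_R(\sqrt n\,\varepsilon),\qquad\|C_i-C_{i-1}\|_2=O_R(\varepsilon/\sqrt T).$$

The matrix $e^{-\delta_iK}-I$ has rank at most two. Expanding it to second order gives

$$G_i-I=-C_i(C_i-C_{i-1})-Z_i^\top(Z_i-Z_{i-1})-\delta_i\big(Z_i^\top e_1\hat v^\top-\hat ve_1^\top Z_{i-1}\big)-\tfrac12\delta_i^2\hat v\hat v^\top+E_i,$$

where $\|E_i\|_1=O_R(|\delta_i|\varepsilon^{3/2}+\delta_i^2\varepsilon+|\delta_i|^3)=o(\varepsilon/T)$.

Sum over $i$. Since $C_T=C_0$, the first term sums to $-\sum(C_i-I)(C_i-C_{i-1})$, which has trace norm $O_R(T\varepsilon^2)=o(\varepsilon)$. The third term sums to zero, because $\delta_i$ contains only harmonics up to $k_0$ and $e_1^\top Z_i$ contains only higher ones. Thus

$$\Big\|\sum_i(G_i-I)+L+\tfrac12vv^\top\Big\|_1=o(\varepsilon).$$

The same expansion gives $\|G_i-I\|_2=O_R(\varepsilon/\sqrt T)$. In the product $G_T\cdots G_1$, the terms with two or more factors $G_i-I$ therefore have total trace norm $O_R(T\varepsilon^2)=o(\varepsilon)$. Finally, $\|I-L^\top-\Lambda\|_1=O_R(n\varepsilon^2)=o(\varepsilon)$. □

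*Proof of the lower bounds in Theorem 1.* Let $z=H^mv/\|H^mv\|$ and $x=J_0z$. Then $A^mx=J_0y$, where $\|y\|\le1$ and $v^\top y=\|H^mv\|$.

By (13), $J_i$ is within $O_R(\sqrt\varepsilon)$ of the restriction of $e^{\psi_iK}$ to $\mathcal H$. Uniformly in $i$, it follows that

$$\|Q_iA^mx\|=|\sin\psi_i|\,|\hat v^\top y|+O_R(\sqrt\varepsilon)=\sqrt T\,|\psi(i/T)|\,\|H^mv\|+o(\sqrt{T\varepsilon}).$$

Lemmas 9 and 10, with (12), give each value in (1) up to a factor $1-O(R^{-1/2})-o(1)$. Adjoin a common fixed space to raise every nullity to $q$, and let $R\to\infty$. This completes the proof of Theorem 1. □

## 7 Regression realizations and scope

To turn (14) into regression data, take the rows of $X_i$ to be an orthonormal basis of $\operatorname{ran}Q_i$, use zero labels, and start at $w_0=x$. For $r=1$ this is an ordinary linear system with $T$ unit rows. By Theorem 2, any number of unknowns growing faster than $\sqrt T$ suffices to approach the Kaczmarz constant.

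As in the earlier lower bounds, the family is designed for the horizon $m$ and does not change during training. Theorem 1 gives no constant for bounded $T$, for bounded $q$, or for $m$ comparable to $Tn$. We have not estimated the rate of convergence in (1).

## 8 Discussion and conclusion

Nullity and rank enter the worst case in different ways. The nullity limits how many planes can store an error. The rank limits how many of them can be rotated at each level of loss. The horizon enters only through the factor $1/m$, and the choice between average and maximum residual changes only the constant in Lemma 4.

For low-rank tasks, the worst family does not give the cheapest loops to the slowest rotations. It largely reverses that order, and it divides the fastest rotations between very cheap and expensive loops.

One remaining problem is the transition at $m$ comparable to $Tn$. There the subspaces may move through angles of order one, and the residual is no longer a quadratic function of the path.

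## A Frequency localization

This appendix proves Proposition 7.

### A.1 Directions that survive

**Lemma 11** (Surviving directions). *Suppose $BB^*+\Gamma\Gamma^*\preceq I$, where $\Gamma$ has $p$ columns. Let $M\ge2$ and $Y=[\Gamma,B\Gamma,\dots,B^{M-1}\Gamma]$. There are $N\le pM$, numbers $\ell_1,\dots,\ell_N\ge0$, and a matrix $C$ with $\|C\|^2\le4^MM$, such that $W=YC=[w_1,\dots,w_N]$ satisfies*

$$W^*B^*BW\succeq\Big(1-\frac{2\log M}M\Big)I,\qquad \|w_j\|^2-\|Bw_j\|^2\le\frac{\ell_j}M,$$

*and*

$$M\|B^{M-1}\Gamma\|_2^2\le3p+\sum_{j\le N}e^{-\ell_j}.$$

*Proof.* We adjoin a strongly damped shift in order to control $C$. Let $\Sigma$ be the nilpotent block shift on $(\mathbb C^p)^M$, and let $\iota$ be the inclusion of the first block. Put

$$\tilde B=B\oplus\tfrac12\Sigma,\qquad\tilde\Gamma=\begin{pmatrix}\sqrt{1-1/M}\,\Gamma\\ \iota/\sqrt M\end{pmatrix}.$$

Cauchy–Schwarz gives $\tilde B\tilde B^*+\tilde\Gamma\tilde\Gamma^*\preceq I$. The matrix $\tilde Y=[\tilde\Gamma,\dots,\tilde B^{M-1}\tilde\Gamma]$ satisfies $\tilde Y^*\tilde Y\succeq4^{-M}M^{-1}I$. Let $\mathcal K$ be its range. Write the $pM$ squared singular values of $\tilde B|_{\mathcal K}$ as $1-\ell_j/M$.

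Apply Theorem 6 to the contraction

$$G(e,u)=(0,\ \tilde\Gamma e+P_{\mathcal K}\tilde Bu)$$

on $\mathbb C^p\oplus\mathcal K$, with $E$ the projection onto $\mathbb C^p$. We have $G^M(e,0)=(0,\tilde B^{M-1}\tilde\Gamma e)$. Interlacing of singular values then gives

$$(M-1)\|B^{M-1}\Gamma\|_2^2\le p+\sum_{j\le pM}e^{-\ell_j}.$$

Keep only the indices with $\ell_j\le\log M$. The others contribute at most $p$, and $\|B^{M-1}\Gamma\|_2^2\le p$. This proves the last inequality of the lemma.

Let $(w_j,w_j')\in\mathcal K$ be orthonormal right singular vectors for the retained indices. The lower bound on $\tilde Y^*\tilde Y$ gives $W=YC$ with the stated bound on $C$. For a unit vector $u=(w,w')$ in their span,

$$\|w\|^2-\|Bw\|^2+\tfrac34\|w'\|^2\le1-\|\tilde Bu\|^2\le\frac{\log M}M .$$

Hence $\|Bw\|^2\ge1-\frac43\frac{\log M}M$. For $u=(w_j,w_j')$ the middle expression equals $\ell_j/M$. □

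### A.2 Wave packets

We have $\Delta_m(x)\le\max_{\|u\|=1}\|A^{*m}D^{1/2}u\|^2$. The adjoint of $A$ is the product of the same projections in reverse order. After renaming it $A$, it suffices to bound $m\|A^mv\|^2$ for a real vector $v$ with $vv^*\preceq I-AA^*$. From now on, $D$ and $\Omega_\beta$ refer to this product.

Telescoping gives

$$\sum_{k<L}A^kvv^*A^{*k}\preceq I-A^LA^{*L}\qquad(L\ge1). \tag{15}$$

In particular, $m\|A^mv\|^2\le\sum_{k=1}^m\|A^kv\|^2\le\operatorname{tr}AA^*\le q$. This is the trace bound of Evron et al. (2022).

For the second bound, fix a large even integer $R$, with the conventions of Section 5. Put

$$M=R^2,\qquad L=\lfloor m/M\rfloor,\qquad B=A^L,\qquad\theta_*=\nu/m .$$

Let $h_k=\min\{1,Mk/L,M(L-k)/L\}$ for $0\le k\le L$. For grid frequencies $\theta\in(2\pi/L)\mathbb Z\cap(-\pi,\pi]$, define

$$g_\theta=L^{-1/2}\sum_{k=0}^{L-1}h_ke^{-\mathrm ik\theta}A^kv .$$

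Then

$$Ag_\theta-e^{\mathrm i\theta}g_\theta=L^{-1/2}\sum_{k=1}^L(h_{k-1}-h_k)e^{-\mathrm i(k-1)\theta}A^kv .$$

For a set $\mathcal I$ of grid frequencies, let $\Gamma_{\mathcal I}=[g_\theta]_{\theta\in\mathcal I}$ and $Y_{\mathcal I}=[B^l\Gamma_{\mathcal I}]_{0\le l<M}$. Let $\Theta$ be the diagonal matrix of column frequencies. Parseval's identity and (15) give

$$BB^*+\Gamma_{\mathcal I}\Gamma_{\mathcal I}^*\preceq I,\qquad\|Y_{\mathcal I}\|\le1,\qquad\|AY_{\mathcal I}-Y_{\mathcal I}e^{\mathrm i\Theta}\|\le M/L=O_R(1/m). \tag{16}$$

Write $\mathcal E(\mathcal I)=M\|B^{M-1}\Gamma_{\mathcal I}\|_2^2$, which is additive in $\mathcal I$. Since $\|A^kv\|$ is nonincreasing and $\sum h_k^2\ge(1-3/M)L$, Parseval's identity also gives

$$m\|A^mv\|^2\le(1+4/M)\,\mathcal E(\text{all frequencies}). \tag{17}$$

The frequencies with $|\theta|<\theta_*/R$ contribute at most $\nu/R+M$, by counting. Since $g_{-\theta}=\overline{g_\theta}$, it remains to treat the positive frequencies above this range.

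### A.3 High frequencies

Let $\mathcal I$ consist of the grid frequencies in $[\theta_0,2\theta_0)$, where $\theta_0=t\theta_*$ and $t\ge R$. Put

$$W_k=A^k[B^l\Gamma_{\mathcal I}]_{0\le l<M/2},\qquad\eta_k=\|W_k\|_2^2,\qquad\Omega=\Omega_{3\pi/4}.$$

There are at most $t\nu$ columns, so $\eta_0\le t\nu$. By (16), $\|(I-A)W_k\|\le3\theta_0$, and hence $\|W_k^*\Omega W_k\|\le12\theta_0$.

Each column $w$ satisfies $Aw=e^{\mathrm i\theta}w+\xi$ with $\|\xi\|\le M/L$. Since $2\sin\theta+|1-e^{\mathrm i\theta}|^2\ge\theta$ on $[0,\pi]$,

$$w^*\Omega w\ge\theta_0\|w\|^2-6\|w\|\|\xi\|\ge\tfrac12\theta_0\|w\|^2-18\|\xi\|^2/\theta_0 .$$

Lemma 5(ii) with $\lambda=\nu\sqrt t$ now gives

$$\tfrac12\theta_0\eta_k\le\nu\sqrt t\,(\eta_k-\eta_{k+1})+24\,\theta_0\nu/\sqrt t+O_R(1/m).$$

The last term is eventually at most $\theta_0\nu/\sqrt t$, uniformly in $t$. Therefore

$$\eta_k-\eta_{k+1}\ge\frac{\sqrt t}{2m}\Big(\eta_k-\frac{50\nu}{\sqrt t}\Big).$$

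The sequence $\eta_k$ is nonincreasing. Iterating to $k=ML/2\ge m/4$ yields

$$\mathcal E(\mathcal I)\le2\eta_{ML/2}\le100\nu/\sqrt t+2t\nu e^{-\sqrt t/8}.$$

Summing over $t=R,2R,4R,\dots$ shows that the frequencies $\theta\ge R\theta_*$ contribute $O(\nu/\sqrt R)$.

### A.4 The main range

Let $\mathcal I$ now consist of the grid frequencies in $[\theta_*/R,R\theta_*)$. Divide this interval into $8^MR$ equal bands, and apply Lemma 11 in each. List all the resulting columns as $w_1,\dots,w_N$ in increasing order of band. Then $W=Y_{\mathcal I}C$, where $C$ is block diagonal by bands.

Let $\vartheta_j$ be the right endpoint of the band of $w_j$, and put $\vartheta=\operatorname{diag}(\vartheta_j)$. A band with $p$ grid frequencies supplies at most $pM$ columns. Thus

$$ML\vartheta_j\ge2\pi j,\qquad\mathcal E(\mathcal I)\le\nu/R+\sum_je^{-\ell_j}. \tag{18}$$

*Different bands are almost orthogonal.* Fix $0\le k\le L$, and put $Y_k=A^kY_{\mathcal I}$ and $G=Y_k^*Y_k$. This is a contraction of size $O_R(\nu)$. By (16),

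$$G-e^{-\mathrm i\Theta}Ge^{\mathrm i\Theta}=Y_k^*DY_k+O_R(1/m)$$

in operator norm. The left side is Hermitian with trace zero, and its eigenvalues are at least $-O_R(1/m)$. Its trace norm, and hence its Frobenius norm, is therefore $O_R(\nu/m)$.

It follows that the entries of $G$ joining frequencies at distance at least $\nu^{2/3}/m$ have squared sum $O_R(\nu^{2/3})$. Any other entry joining different bands lies in a row whose frequency is within that distance of a band endpoint. There are $O_R(\nu^{2/3})$ such rows, each of norm at most one. So the part of $G$ between different bands has squared Frobenius norm $O_R(\nu^{2/3})$. The same holds for $C^*GC$.

*Almost all surviving directions rotate.* Put $W_k=A^kW$. By (16),

$$\|(A-I)W_k-\mathrm iW_k\vartheta\|\le8^{-M}\theta_*\|C\|+o(\theta_*).$$

Take $\beta=\pi/R$. Then $W_k^*\Omega_\beta W_k$ differs from $\vartheta C^*GC+C^*GC\vartheta$ by at most $2M2^{-M}\theta_*+o(\theta_*)$ in operator norm.

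Set $\widehat W_k=W_k(2\vartheta)^{-1/2}$. The matrix $\widehat W_k^*\Omega_\beta\widehat W_k$ is a sum of three Hermitian terms:

- a block diagonal term that is at least $(1-2\log M/M)I$, by Lemma 11 and $k\le L$;
- a term of operator norm at most $RM2^{-M}+o(1)$;
- a term of squared Frobenius norm $O_R(\nu^{2/3})$.

For large $R$, it consequently has at most $s$ eigenvalues below $1-1/R$, for an integer $s=O_R(\nu^{2/3})$ independent of $k$. The same is true of its principal submatrices.

*The nullity constraint.* The columns of $\widehat W_1$ lie in the complexification of $\operatorname{ran}A$, a real space of dimension at most $q$. The compression of $\mathrm i(A^*-A)$ to this space has symmetric spectrum, and $\Omega_\beta\preceq\mathrm i(A^*-A)$. Hence

$$N-s\le\lfloor q/2\rfloor. \tag{19}$$

*The rank constraint.* Let $J\subseteq\{1,\dots,N\}$ have more than $s$ elements. Apply Lemma 5(i) to the columns of $\widehat W_k$ indexed by $J$, restricted to the top $|J|-s$ eigenvectors of their principal submatrix. This gives

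$$\sum_{j\in J}\frac{\|A^kw_j\|^2-\|A^{k+1}w_j\|^2}{2\vartheta_j}\ge\frac{\pi\zeta}T\sum_{c\le|J|-s}\lceil c/r\rceil,\qquad\zeta=(1-1/R)^2 .$$

Sum over $0\le k<L$ and use Lemma 11. The numbers $y_j=T\ell_j/(2\pi\zeta ML\vartheta_j)$ then satisfy

$$\sum_{j\in J}y_j\ge\sum_{c\le|J|-s}\lceil c/r\rceil\qquad\text{for every }J .$$

Let $z\in\mathbb R^N$ have $\min(s,N)$ zero entries followed by $\lceil1/r\rceil,\lceil2/r\rceil,\dots$. Truncate $y$ from above so that its sum equals that of $z$. The truncated vector is majorized by $z$, and so it is a convex combination of permutations of $z$ (see Marshall et al. 2011).

By (18), $e^{-\ell_j}\le\exp(-4\pi^2\zeta jy_j/T)$. The sum of these bounds is convex and decreasing in $y$, so it is at most its value at some permutation of $z$. With (19), we obtain

$$\sum_je^{-\ell_j}\le s+\max\sum\rho(j,c)^\zeta,$$

where the maximum is over matchings with at most $q/2$ pairs. Since $\rho^\zeta\le\rho+O(\sqrt\rho/R)$, inequality (3) bounds the right side by $S+O(\nu/R)+o(\nu)$.

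Combining all frequency ranges in (17) gives

$$m\|A^mv\|^2\le2S+O(\nu/\sqrt R)+o(\nu).$$

No estimate depends on the family or its ambient dimension. Letting $R\to\infty$ proves Proposition 7. □

## B A matched absorber with few outer frequencies

*Proof of Lemma 8.* The first step is the lossless form of the transmission identity of Zhu (2026, Lemma 11). For a compactly supported step function $g\ge0$, put $p(t)=\langle u,f_t\rangle$. Since $\frac d{dt}\|f_t\|^2=-|p(t)|^2$, we have $p\in L^2(0,\infty)$. Duhamel's formula gives

$$e^{-\mathrm i\omega t}f_t(\omega)=u(\omega)\Big(1-\frac12\int_0^te^{-\mathrm i\omega t'}p(t')\,dt'\Big).$$

Pairing $f_t$ with $u$ and taking Laplace transforms yields

$$\hat p=\Phi\cdot(1-\hat p/2),\qquad\Phi(z)=\frac1{2\pi}\int\frac{g(\omega')\,d\omega'}{z-\mathrm i\omega'} .$$

By Plancherel's theorem and the boundedness of $u$, the function $e^{-\mathrm i\omega t}f_t$ converges in $L^2$ to

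$$f_\infty=\frac{u}{1+\frac12\Phi(\mathrm i\omega+0)} .$$

If $g=4$ on $[-1,1]$, then for $|\omega|<1$,

$$f_\infty(\omega)=\frac1{1-\mathrm i\tilde g(\omega)/4},\qquad\tilde g(\omega)=\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{g(\omega')}{\omega-\omega'}\,d\omega' .$$

For $g=4\cdot\mathbf 1_{[-X,X]}$, the function $\tilde g$ tends to zero uniformly on $(-1,1)$ as $X\to\infty$. Fix a large $X$. Divide $[1,X]$ into equal cells, and concentrate the mass of each cell uniformly on a subinterval of relative length $1/(2R^2X)$. Do the same symmetrically on $[-X,-1]$. The support condition now holds.

As the cells shrink, $\tilde g$ converges pointwise on $(-1,1)$ to its previous value. Since $|f_\infty|\le1$ there, dominated convergence lets us arrange that $\|(f_\infty-1)\mathbf 1_{[-1,1]}\|\le1/(2R)$. On the rest of $\{g>0\}$, choose $\phi$ to be a step function within $1/(2R)$ of $f_\infty$ in norm. □

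## C Solution of the transport problem

*Proof of Lemma 3.* For $x\ge3/2$, the number $p=xy_-(x)$ solves $pe^{-p}=x^2e^{-x^2}$, so $p\le1/3$. Implicit differentiation gives

$$0<-y_-'(x)=\frac{y_-\,(2x-y_--1/x)}{1-p}\le\frac{2p}{1-p}\le1. \tag{20}$$

Also $a+b<2$, so $x\tau(x)<1$ for all $x$. Define

$$\varphi(x)=\int_x^\infty\tau(t)e^{-t\tau(t)}\,dt,\qquad G(x,y)=\varphi(x)+\varphi(y)-e^{-xy}.$$

Fubini's theorem gives $2\int\varphi=c_\star$.

*The contact set.* For $x\ge a$ we have $\varphi(x)=\frac12e^{-x^2}$, so $G(x,x)=0$. Differentiation shows that $G(x,\tau(x))$ is constant. Equation (4) says that $G(a,b)=0$, so this constant is zero.

*The measure.* Let $\mu$ be the image of $dx$ under $x\mapsto(x,\tau(x))$ on $(0,a)$, plus the two measures

$$-\tau'(x)\,dx\ \text{ at }(x,\tau(x)),\qquad(1+\tau'(x))\,dx\ \text{ at }(x,x),\qquad x>a .$$

These are nonnegative by (20). The first marginal of $\mu$ is Lebesgue measure. Since $\tau$ is an involution, $\mu$ is symmetric, and its second marginal is the same. Because $G=0$ almost everywhere for $\mu$, we get $\int e^{-xy}d\mu=2\int\varphi$.

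It remains to show that $G\ge0$.

*The region $xy\le1$.* Here $\partial_xG=ye^{-xy}-\tau(x)e^{-x\tau(x)}$ has the sign of $y-\tau(x)$, because $t\mapsto te^{-xt}$ increases on $[0,1/x]$. For fixed $y$, the minimum over $x\le1/y$ is therefore at $x=\tau(y)$, where $G=0$.

*The diagonal.* Put $\ell=(a+b)/2<1$. It suffices to treat $\ell\le x\le a$, and $G(x,x)$ vanishes at both endpoints. With $x=\ell(1+t)$, its derivative has the sign of

$$\frac{\operatorname{artanh}t}t-\ell^2(1+t).$$

This function of $t$ is convex, and it vanishes at $x=a$. Once negative, it therefore stays negative until $x=a$. Hence $G(x,x)\ge0$.

*The region $xy\ge1$.* For $p\ge1$, the function $e^{-p\lambda}+e^{-p/\lambda}$ is nondecreasing in $\lambda\ge1$, since $p(\lambda-1/\lambda)\ge2\log\lambda$. Taking $p=xy$ gives $e^{-x^2}+e^{-y^2}\ge2e^{-xy}$. Consequently $2G(x,y)\ge G(x,x)+G(y,y)\ge0$. □
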